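# Sharp minimax rates for gradient-free optimization of additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an additive function of $d$ variables from $2T$ noisy values, when its components are $\beta$-Hölder, $\beta\ge2$, and it satisfies the Polyak–Łojasiewicz (PL) condition with constant $\alpha$. Akhavan and Tsybakov bounded the optimization error by $(d/\alpha)(\alpha T)^{-(\beta-1)/\beta}$ for large $T$. We prove that, after a burn-in period, the minimax rate is
$$
d\,\min\Big\{\alpha^{-1}T^{-\frac{\beta-1}{\beta}},\ (\alpha T^3)^{-\frac{\beta}{5\beta+2}},\ (\alpha T^3)^{-\frac16}\Big\}.
$$
We also find its dependence on the smoothness constants and on the noise level. The upper and lower bounds differ by a factor depending only on $\beta$. For $\beta=2$, the factor $\alpha^{-3/2}$ is thus replaced by the optimal factor $\alpha^{-1/6}$. For strongly convex additive functions on any compact convex set, we attain the rate $d\min\{\alpha^{-1}T^{-(\beta-1)/\beta},T^{-1/2}\}$. Consequently, the PL class can be harder than the strongly convex class by the sixth root of the condition number, even in dimension one.

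## 1 Introduction

A function on $\mathbb R^d$ is additive if $f(x)=\sum_{j=1}^d f_j(x_j)$. In nonparametric regression, this structure allows one to estimate $f$ at a one-dimensional rate [St85]. Its role in gradient-free optimization, where $f$ is minimized from sequentially chosen noisy evaluations, was investigated by Akhavan and Tsybakov [AT25].

For strongly convex $\beta$-Hölder functions without additive structure, the optimal dependence of the error on the number of queries is $T^{-(\beta-1)/\beta}$ [PT90]. The dependence on $d$ was studied in [Sh13, APT20, ACPT24, YWH24]. Recently, [ZWZ26, LDT26] showed that the rate $(d^2/T)^{(\beta-1)/\beta}$ of [ACPT24] is optimal when smoothness is measured in operator norm. For functions that are only convex, [FHLM24] obtain rates between $d^{1.5}/\sqrt T$ and $d^{1.75}/\sqrt T$, up to logarithms. The rate $1/\sqrt T$ without logarithms was obtained for $d=1$ and sub-Gaussian noise in [CRTA26].

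For additive $\alpha$-PL functions with $\beta$-Hölder and $\bar L$-smooth components, Theorem 1 of [AT25] gives an error of order
$$
\frac{d\bar L}{\alpha T}\big(f(x^0)-\min f\big)+\frac d\alpha\Big(\frac1{\alpha T}\Big)^{\frac{\beta-1}\beta}+\frac{d^2}{\alpha T}\Big(\frac1{\alpha T}\Big)^{\frac1\beta},\tag{1}
$$
where $x^0$ is the starting point. For additive $\alpha$-strongly convex functions with gradient bounded by $G$ on the constraint set, their Theorem 2 gives
$$
\frac{G^2d}{\alpha T}+\frac d\alpha\big(1+dT^{-2/\beta}\big)T^{-\frac{\beta-1}\beta}.\tag{2}
$$
Their lower bound, derived from [ACPT24], is $(d/\alpha)T^{-(\beta-1)/\beta}$, under the conditions $T\ge d^\beta$ and $\alpha>T^{-1/2+1/\beta}$. This leaves a gap of $\alpha^{-(\beta-1)/\beta}$ in the PL case, and it leaves the rate for smaller $\alpha$ undetermined in both cases. We are not aware of later improvements of (1) or (2) for these classes.

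Our main result determines the minimax rate on the class for which (1) was proved. In the range of $\alpha$ just mentioned, the known lower bound is attained. For smaller $\alpha$, new exponents appear. They arise because a PL function may have a narrow well at the bottom of a wide valley with gentle slopes. The slopes reveal the position of the well only approximately, and the remaining positions must be searched one by one. This effect is specific to function values: with noisy gradients, the one-dimensional PL problem depends on the condition number at most logarithmically [OW26]. We also improve (2), by removing the factor $1+dT^{-2/\beta}$ and capping the main term at $d/\sqrt T$.

Several of our tools are classical. We combine weighing designs [Ho44] with random signs [Sp92], which neutralize biased noise as in [Gr92]. In the PL case, we use interval elimination (see [YM11] for noisy unimodal functions), polynomial fitting on cells [LWS20], and successive halving [EMM06, KKS13]. In the convex case, we use piecewise linear models, as in separable programming [Me79, HS90], on a geometric grid, as in [CRTA26]. The testing argument in the lower bound is the one used for multi-armed bandits [ACFS02].

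## 2 Problem setup

Let $f(x)=\sum_{j=1}^df_j(x_j)$ be defined on $\mathbb R^d$. As in [AT25], at each round $t=1,\dots,T$ we choose $z_t,z_t'\in\mathbb R^d$, using the past and possibly a randomization, and observe
$$
y_t=f(z_t)+\xi_t,\qquad y_t'=f(z_t')+\xi_t'.
$$
We fix $\beta\ge2$ and write $\ell$ for the largest integer strictly smaller than $\beta$. The letters $c,C,C_0,C_1$ denote positive constants depending only on $\beta$. The values of $c$ and $C$ may change from line to line.

**Definition 1.** The class $\mathcal F_\beta(L)$ consists of the $\ell$ times differentiable functions $g:\mathbb R\to\mathbb R$ such that
$$
\Big|g(v)-\sum_{i=0}^\ell\frac{g^{(i)}(u)}{i!}(v-u)^i\Big|\le L|v-u|^\beta\quad\text{for all }u,v.
$$
A function $g$ is *$\bar L$-smooth* if $g'$ exists and is $\bar L$-Lipschitz.

**Definition 2.** Let $\alpha>0$. A differentiable function $f$ is *$\alpha$-PL* if it attains its minimum $f^*$ and $\|\nabla f\|^2\ge2\alpha(f-f^*)$ everywhere. It is *$\alpha$-strongly convex* if $f-\frac\alpha2\|\cdot\|^2$ is convex.

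**Assumption 1.** There is $\sigma>0$ such that, for every $t$:

(i) the random variables drawn by the algorithm at round $t$ are independent of the collection formed by its earlier draws and $(\xi_s,\xi_s')_{s\le t}$;

(ii) $\mathbb E\xi_t^2\le\sigma^2$ and $\mathbb E(\xi_t')^2\le\sigma^2$.

This is the noise model of [AT25], with the whole past playing the role of their current iterate. The noise may be biased, dependent across rounds, or adapted to the past.

We take $\bar L\ge\alpha$, since otherwise an $\bar L$-smooth $\alpha$-PL function is constant. Our bounds involve the quantities
$$
\varepsilon=\frac\sigma{\sqrt T},\qquad\kappa=\frac{\bar L}\alpha,\qquad\rho=\frac{L^{2/\beta}\varepsilon^{1-2/\beta}}\alpha,\qquad\psi=\min\Big\{\rho,\ \rho^{\frac\beta{5\beta+2}},\ \kappa^{\frac16}\Big\}.
$$

**Comparisons.** Given $a,b\in\mathbb R^d$ and $r_t\in\{-1,1\}^d$, set $(z_{t,j},z'_{t,j})=(a_j,b_j)$ if $r_{t,j}=1$, and $(z_{t,j},z'_{t,j})=(b_j,a_j)$ otherwise. By additivity,
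$$
y_t-y_t'=\sum_{j=1}^dr_{t,j}D_j+\xi_t-\xi_t',\qquad D_j=f_j(a_j)-f_j(b_j).\tag{3}
$$
Let $n\in[d,2d)$ be a power of two. Let $H$ consist of $d$ columns of a Hadamard matrix of order $n$, so that $H$ has entries $\pm1$ and $H^\top H=nI_d$.

A *comparison of $a$ with $b$ of weight $\pi$* takes $N=n\lceil\pi T/n\rceil$ rounds. It runs cyclically through the rows of $H$, and $r_t$ is the current row multiplied by a fresh uniform sign $\zeta_t$. It returns the $d$ estimates
$$
\hat D_j=\frac1N\sum_tr_{t,j}(y_t-y_t').
$$

We will also need accuracy at a data-dependent position in a list of comparisons. A *batch of weight $\pi$* comparing $a^{(1)},\dots,a^{(M)}$ with $b$ starts with $M$ comparisons of weight $\pi$. These give preliminary estimates $\tilde D_{j,q}$ of $D_{j,q}=f_j(a_j^{(q)})-f_j(b_j)$. The batch then uses $N=\lceil M\pi T\rceil$ more rounds. In each of them, it draws independent uniform $r_{t,j}\in\{-1,1\}$ and $Q_{t,j}\in\{1,\dots,M\}$, $j=1,\dots,d$, and queries as in (3) with $a_j=a_j^{(Q_{t,j})}$. It returns
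$$
\hat D_{j,q}=\tilde D_{j,q}+\frac MN\sum_t\mathbf 1\{Q_{t,j}=q\}\,r_{t,j}\Big(y_t-y_t'-\sum_{i=1}^dr_{t,i}\tilde D_{i,Q_{t,i}}\Big).
$$

We count a batch as $M$ comparisons. Each comparison then costs at most $2\pi T+2d$ rounds. Hence a procedure fits in $T$ rounds if
$$
\text{its total weight is at most }\tfrac14\ \text{ and it makes at most }\tfrac T{4d}\text{ comparisons.}\tag{4}
$$
Set $\pi_0=1/(100(\ell+1))$. In the algorithms below, the schedule of weights is deterministic and common to all coordinates, so that each comparison serves all $d$ coordinates at once.

**The PL case.** Put $\omega(u)=\min(Lu^\beta,\bar Lu^2)$ and $\bar\psi=\max(1,\psi)$. Define $w>0$ by $\omega(w)=\varepsilon\bar\psi$. Let $K\in[\bar\psi^2,2\bar\psi^2)$ be a power of two, and put $W=Kw$. The *nodes* of an interval are its $\ell+1$ equally spaced points, endpoints included.

> **Algorithm 1.** Input: $x^0\in\mathbb R^d$. Set $m=\lfloor T/(8d)\rfloor$. Do the following for all coordinates $j$ simultaneously.
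>
> 1. *Bracketing.* Compare $x^0_j+W$ with $x^0_j-W$, with weight $\pi_0$, and set $R=W+|\hat D_j|/(2\alpha W)$. Let $I_m$ be the closed interval with center $x_j^0$ and length $\max\{2R,(3/2)^mW\}$.
> 2. *Trisection.* For $i=m,\dots,1$, let $u<v$ divide $I_i$ into three equal parts. Compare $v$ with $u$, with weight $\pi_0(2/3)^i$. Obtain the closed interval $I_{i-1}$ by deleting the left third if $\hat D_j\le0$, and the right third otherwise.
> 3. *Halving.* Divide $I_0$ into $K$ equal closed cells, all active. For $k=0,\dots,\log_2K$, compare the nodes of all active cells with $x^0_j$, in one batch of weight $\pi_0(3/2)^k/K$. On each active cell $J$, interpolate the estimates by a polynomial $\hat P_{k,J}$ of degree at most $\ell$. If several cells are active, keep the half with the smallest values of $\min_J\hat P_{k,J}$.
>
> Output: a minimizer $\hat x_j$ of the last polynomial over the last cell.

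**The convex case.** Let $\Theta$ be a compact convex set with diameter $\Lambda>0$ in the sup-norm. As in [AT25], queries outside $\Theta$ are allowed. Put
$$
\mathcal D=\Theta\times[0,\Lambda]^d,\qquad\lambda_k=(8/7)^k\varepsilon,\qquad w_0=(\varepsilon/L)^{1/\beta}.
$$
The next algorithm updates a point $x$ together with a vector $h$ of scales, one for each coordinate.

> **Algorithm 2.** Input: $x^0\in\Theta$. Let $m\ge0$ be the largest integer with $8dm(m+\ell+4)\le T$, and let $\underline h=2^{-m}\Lambda$. Start from $x=x^0$ and $h=(\Lambda,\dots,\Lambda)$. For $k=m,\dots,1$:
>
> 1. Set $\tau_j=(h_j+\underline h)/8$. For $i=0,\dots,m+4$ and each sign, compare $x\pm2^i\tau$ with $x$, with weight $\pi_0(7/8)^{2k}2^{-i/2}$. Denote the estimates by $\hat D_{j,i}^\pm$.
> 2. Among the convex piecewise linear functions with knots $0,\pm2^i\tau_j$ that vanish at $0$, choose $\hat U_j$ minimizing $\max_{i,\pm}2^{-i/2}|\hat U_j(\pm2^i\tau_j)-\hat D^\pm_{j,i}|$.
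> 3. Replace $(x,h)$ by a minimizer over $(x',h')\in\mathcal D$ of
> $$\frac12\sum_{j}\sum_\pm\hat U_j(x_j'-x_j\pm h_j')-2\lambda_{k-1}\sum_j\log(h_j'+\underline h).$$
>
> Output: the final point $\hat x=x$.
>
> *Smooth variant.* In step 1, take $\tau_j=w_0$. Also compare $x\pm(i/\ell)\tau$ with $x$ for $1\le i<\ell$, with weight $\pi_0(7/8)^{2k}$. In step 2, let $\hat U_j$ vanish at $0$ and interpolate the estimates, by a polynomial of degree at most $\ell$ on each of $[-w_0,0]$ and $[0,w_0]$, and linearly between the other knots. In step 3, replace $x$ by a minimizer of $\sum_j\hat U_j(x'_j-x_j)$ over $x'\in\Theta$.

We count only queries. The auxiliary minimization problems are assumed to be solved exactly, with ties broken measurably.

## 3 Statement of the results

We begin with unconstrained minimization under the PL condition.

**Theorem 1.** *Let $f=\sum_jf_j$ be $\alpha$-PL, with every $f_j$ being $\bar L$-smooth and in $\mathcal F_\beta(L)$. Let Assumption 1 hold. If $T\ge C_0\kappa^{1/3}(d+\kappa^{1/3})$, then Algorithm 1 uses at most $T$ rounds and*
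$$
\mathbb E[f(\hat x)-f^*]\le e^{-T/(40d)}\big(f(x^0)-f^*\big)+C\,\frac{d\sigma}{\sqrt T}\,\min\Big\{\rho,\ \rho^{\frac\beta{5\beta+2}},\ \kappa^{\frac16}\Big\}.
$$

The first entry of the minimum alone gives the main term
$$
C\,\frac d\alpha\,L^{2/\beta}\Big(\frac{\sigma^2}T\Big)^{\frac{\beta-1}\beta}.
$$
Compared with (1), this removes the factor $\alpha^{-(\beta-1)/\beta}$ and the term of order $d^2$. The other two entries give a further gain when $\rho>1$. In addition, the initial error is forgotten exponentially fast, at a speed independent of $\kappa$.

The condition on $T$ costs nothing relative to (1). If it fails, then $T\le2C_0d\kappa$, and the point $x^0$ itself satisfies (1) up to a constant.

**Corollary 1.** *Let $f$ be additive and $\alpha$-PL, with $\bar L$-smooth components. Under Assumption 1 and the same condition on $T$, Algorithm 1 with $\beta=2$ and $L=\bar L$ satisfies*
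$$
\mathbb E[f(\hat x)-f^*]\le e^{-T/(40d)}\big(f(x^0)-f^*\big)+C\kappa^{1/6}\frac{d\sigma}{\sqrt T}.
$$

We turn to constrained minimization. Let $V$ be the maximum over $j$ of the oscillation of $f_j$ on $[x_j^0-2\Lambda,x_j^0+2\Lambda]$. Algorithm 2 does not use $V$.

**Theorem 2.** *Let $\Theta$ be compact and convex, let $f$ be additive, and let Assumption 1 hold. Both versions of Algorithm 2 use at most $T$ rounds.*

*(i) If $f$ is convex, the basic version (with $\ell=1$, say) satisfies*
$$
\mathbb E\big[f(\hat x)-\min_\Theta f\big]\le CdVe^{-c\sqrt{T/d}}+C\frac{d\sigma}{\sqrt T}.
$$

*(ii) Let $f$ be $\alpha$-strongly convex, with all $f_j\in\mathcal F_\beta(L)$. Use the smooth variant if $\rho\le1$ and $w_0\ge\underline h$, and the basic version otherwise. Then*
$$
\mathbb E\big[f(\hat x)-\min_\Theta f\big]\le CdVe^{-c\sqrt{T/d}}+C\frac{d\sigma}{\sqrt T}\min\{\rho,1\}.
$$

To compare with (2), assume also that the $f_j$ are $\bar L$-smooth and that $\|\nabla f\|\le G$ on $\Theta$. Then $\Lambda\le2G/\alpha$, so $V\le4\Lambda(G+2\bar L\Lambda)\le40\kappa G^2/\alpha$. Moreover, $\kappa e^{-c\sqrt{T/d}}\le C/T$ when $T\ge C_1d\log^2(2d\kappa)$. This gives the following.

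**Corollary 2.** *Under these additional assumptions, if $T\ge C_1d\log^2(2d\kappa)$, the estimator of Theorem 2(ii) satisfies*
$$
\mathbb E\big[f(\hat x)-\min_\Theta f\big]\le C\frac{G^2d}{\alpha T}+Cd\min\Big\{\frac{L^{2/\beta}}\alpha\Big(\frac{\sigma^2}T\Big)^{\frac{\beta-1}\beta},\ \frac\sigma{\sqrt T}\Big\}.
$$

Thus the requirement $T\ge d^{\beta/2}$ in Corollary 2 of [AT25] is replaced by one that is nearly linear in $d$ for every $\beta$.

We now show that the main terms in both theorems are optimal. Let $\mathcal P(B)$ be the class of functions that satisfy the assumptions of Theorem 1 and $f(0)-f^*\le B$. Let $\mathcal S$ be the class of additive $\alpha$-strongly convex functions with $\bar L$-smooth components in $\mathcal F_\beta(L)$.

**Theorem 3.** *Let the noise variables be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the randomization. Assume that $\bar L\ge2\alpha$ and, if $\beta=2$, that $L\ge\alpha$. The following hold for all $d,T\ge1$, every sequential randomized strategy, and every estimator $\tilde x$.*

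*(i) If $B\ge d\varepsilon\psi$, then*
$$
\sup_{f\in\mathcal P(B)}\mathbb E[f(\tilde x)-f^*]\ge c\,\frac{d\sigma}{\sqrt T}\min\Big\{\rho,\ \rho^{\frac\beta{5\beta+2}},\ \kappa^{\frac16}\Big\}.
$$

*(ii) If $\Theta$ contains the Euclidean ball with center $0$ and squared radius $d\varepsilon\min\{\rho,1\}/\alpha$, then*
$$
\sup_{f\in\mathcal S}\mathbb E\big[f(\tilde x)-\min_\Theta f\big]\ge c\,\frac{d\sigma}{\sqrt T}\min\{\rho,1\}.
$$

Part (ii) follows from the known construction of [PT90, APT20, ACPT24], which we repeat to keep track of the parameters. The new statement is part (i) for large $\psi$. Theorems 1 and 3 together show that the minimax risk on $\mathcal P(B)$ is of exact order $d\varepsilon\psi$ whenever their conditions hold and
$$
d\varepsilon\psi\le B\le e^{T/(40d)}\,d\varepsilon\psi .
$$
We make no optimality claim for the burn-in conditions or for the exponentially small terms.

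**Remark 1.** For $\beta=2$ and $L=\bar L$, the optimal rate is $\kappa^{1/6}d\sigma/\sqrt T$ under the PL condition and $d\sigma/\sqrt T$ under strong convexity. This gap persists as $T\to\infty$. For $\beta>2$, the quantity $\rho$ decreases with $T$. The PL rate is then proportional to $T^{-1/2}$ while $\rho\ge\kappa^{(5\beta+2)/(6\beta)}$, next to $T^{-3\beta/(5\beta+2)}$ while $\rho\ge1$, and finally to $T^{-(\beta-1)/\beta}$. In this last regime the two classes have the same rate.

## 4 Proofs

Six lemmas precede the proofs of the theorems.

**Lemma 1.** *Let Assumption 1 hold, and let the points to be compared be determined by the past.*

*(i) A comparison of weight $\pi$ satisfies $\mathbb E(\hat D_j-D_j)^2\le4\varepsilon^2/\pi$ for every $j$.*

*(ii) In a batch of size $M$ and weight $\pi$, for every $j$ and every random index $q$ determined before the batch,*
$$
\mathbb E(\hat D_{j,q}-D_{j,q})^2\le\frac{4\varepsilon^2}\pi\Big(1+\frac{M+d}{\pi T}\Big).
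$$

*Proof.* (i) By (3) and $H^\top H=nI_d$,
$$
\hat D_j-D_j=\frac1N\sum_tr_{t,j}(\xi_t-\xi_t').
$$
The summands are orthogonal in $L^2$ because of the signs $\zeta_t$. Each has second moment at most $4\sigma^2$, and $N\ge\pi T$.

(ii) Put $\tilde e_{i,p}=\tilde D_{i,p}-D_{i,p}$. Then $\hat D_{j,q}-D_{j,q}=N^{-1}\sum_t(\tilde e_{j,q}+X_t)$, where
$$
X_t=M\,\mathbf 1\{Q_{t,j}=q\}\,r_{t,j}\Big(\xi_t-\xi_t'-\sum_ir_{t,i}\tilde e_{i,Q_{t,i}}\Big).
$$
Conditionally on the past and on $(\xi_t,\xi_t')$, the variable $X_t$ has mean $-\tilde e_{j,q}$ and second moment
$$
M\Big((\xi_t-\xi_t')^2+\tilde e_{j,q}^2+\sum_{i\ne j}\frac1M\sum_p\tilde e_{i,p}^2\Big).
$$
Bound $\tilde e_{j,q}^2$ by $\sum_p\tilde e_{j,p}^2$ and apply (i). The variables $\tilde e_{j,q}+X_t$ are thus orthogonal, with second moments at most $4M\sigma^2(1+(M+d)/(\pi T))$. It remains to use $M/N\le1/(\pi T)$. ∎

**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be $\alpha$-PL and $\bar L$-smooth, with $\min g=g(x^*)=0$.*

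*(i) We have $g'\le0$ to the left of $x^*$ and $g'\ge0$ to the right of $x^*$.*

*(ii) If $u$ lies between $x^*$ and $v$, then $g(v)-g(u)\ge\sqrt{2\alpha g(u)}\,|v-u|$. If also $g(u)>0$, then*
$$
\sqrt{g(v)}\ge\sqrt{g(u)}+\sqrt{\alpha/2}\,|v-u|.
$$

*(iii) For all $u,v$, we have $g'(u)^2\le2\bar Lg(u)$ and $g(v)\le2g(u)+\bar L(v-u)^2$.*

*Proof.* (i) Suppose that $u>x^*$ and $g'(u)<0$. Then $g$ has a positive maximum over $[x^*,u]$ at an interior point. The derivative vanishes there, which contradicts the PL condition. The other side is symmetric.

(ii) If $g(u)>0$, then $g$ is positive and monotone between $u$ and $v$, and the PL condition gives $|(\sqrt g)'|\ge\sqrt{\alpha/2}$ there. Integrating gives the second inequality, and squaring it gives the first. If $g(u)=0$, the first inequality is trivial.

(iii) Smoothness gives $g(v)\le g(u)+g'(u)(v-u)+\bar L(v-u)^2/2$. Taking $v=u-g'(u)/\bar L$ proves the first claim. The second follows from $g'(u)(v-u)\le g'(u)^2/(2\bar L)+\bar L(v-u)^2/2$. ∎

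**Lemma 3.** *Let $J$ be an interval of length $|J|>0$, and let $P$ be a polynomial of degree at most $\ell$.*

*(i) On $J$, the quantity $|P|+|J|\,|P'|$ is at most $C$ times the maximum of $|P|$ over the nodes.*

*(ii) If $g\in\mathcal F_\beta(L)$ and $|P-g|\le E$ at the nodes, then*
$$
|P-g|+|J|\,|P'-g'|\le C(L|J|^\beta+E)\quad\text{on }J.
$$
*If $g$ is also $\bar L$-smooth, $L|J|^\beta$ can be replaced by $\omega(|J|)$.*

*Proof.* Part (i) follows by rescaling to $[0,1]$ and using the equivalence of norms in finite dimension. For (ii), fix $u\in J$ and apply (i) to $P-Q$, where $Q$ is the Taylor polynomial of $g$ at $u$ of degree $\ell$. We have $Q(u)=g(u)$, $Q'(u)=g'(u)$, and $|Q-g|\le L|J|^\beta$ on $J$. For the last claim, repeat the argument with the Taylor polynomial of degree one. ∎

**Lemma 4.** *Let $g$ be convex with $g(0)=0$, and let $U$ interpolate $g$ linearly between the knots $0,\pm\tau,\pm2\tau,\pm4\tau,\dots$. Then $U\ge g$, and*
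$$
U(t)\le\tfrac12g(2t)+\big(g(\tau)+g(-\tau)\big)\mathbf 1\{|t|<\tau\}.
$$

*Proof.* The function $U$ is convex and lies above $g$. By symmetry, we may take $t\ge0$. If $t\ge\tau$, choose a knot $t'\in[t,2t]$. Convexity gives $U(t)/t\le g(t')/t'\le g(2t)/(2t)$. If $t<\tau$, then $U(t)=tg(\tau)/\tau$ and $g(2t)/2\ge-tg(-\tau)/\tau$. Subtract these relations and use $g(\tau)+g(-\tau)\ge0$. ∎

For the next lemma, let $f$ be additive and convex, with a minimizer $x^*$ over $\Theta$. For $(x,h)\in\mathcal D$, put
$$
F(x,h)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x^*),
$$
so that $F(x,h)\ge F(x,0)\ge0$. We call $(x,h)$ *$(A,\lambda)$-balanced* if
$$
F(x,h)+\lambda\sum_j\frac{h_j'}{h_j+\underline h}\le A+F(x',h')\quad\text{for all }(x',h')\in\mathcal D.\tag{5}
$$
Taking $(x',h')=(x^*,0)$ shows that a balanced pair satisfies $F(x,h)\le A$.

At iteration $k$ of Algorithm 2, put $g_j(t)=f_j(x_j+t)-f_j(x_j)$ and
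$$
E_j=\max_{i,\pm}2^{-i/2}\big|\hat D^\pm_{j,i}-g_j(\pm2^i\tau_j)\big|.
$$
Bounding the maximum of squares by their sum and using Lemma 1(i), we get
$$
\mathbb EE_j^2\le C\lambda_k^2\sum_{i\ge0}2^{-i/2}\le C\lambda_k^2.\tag{6}
$$

**Lemma 5.** *Suppose that iteration $k$ of the basic version of Algorithm 2 starts from an $(A,\lambda_k)$-balanced pair $(x,h)$. Then the new pair $p^+=(x^+,h^+)$ is $(\frac34A+2Y_k,\lambda_{k-1})$-balanced, where*
$$
Y_k=2^{-m}dV+2d\lambda_{k-1}+\frac{512}{\lambda_k}\sum_jE_j^2.
$$

*Proof.* Let $U_j$ be the exact piecewise linear interpolant of $g_j$. Its knots cover $[-2\Lambda,2\Lambda]$, since $2^{m+4}\tau_j\ge2\Lambda$. For $p'=(x',h')\in\mathcal D$, put
$$
\mathcal U(p')=F(x,0)+\frac12\sum_j\sum_\pm U_j(x_j'-x_j\pm h_j'),\qquad\Gamma(p')=\lambda_k\sum_j\frac{|x_j'-x_j|+h_j'}{h_j+\underline h}.
$$
Define $\hat{\mathcal U}$ in the same way as $\mathcal U$, with $\hat U_j$ in place of $U_j$. Fix $p'\in\mathcal D$ and set $p''=((x+x')/2,h'/2)$. Then $p''\in\mathcal D$ and $\Gamma(p'')=\Gamma(p')/2$.

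*Approximation error.* Lemma 4 gives $F\le\mathcal U$. The function $S_j(t)=(g_j(t)+g_j(-t))/2$ is convex, nonnegative and zero at $0$. Hence
$$
8S_j(\tau_j)\le S_j(h_j)+S_j(\underline h)\le S_j(h_j)+2^{-m}V.
$$
Also, $\sum_jS_j(h_j)=F(x,h)-F(x,0)$. Applying Lemma 4 again,
$$
\begin{aligned}
\mathcal U(p'')&\le\tfrac12F(p')+\tfrac12F(x,0)+2\sum_jS_j(\tau_j)\\
&\le\tfrac12F(p')+\tfrac12A+2^{-m}dV.
\end{aligned}\tag{7}
$$

*Size of a move.* Consider the pair $((x+x')/2,|x'-x|/2)\in\mathcal D$, with the absolute value taken coordinatewise. By additivity, the value of $F$ at this pair is $\frac12(F(x,0)+F(x',0))$. Inserting the pair in (5) gives
$$
\lambda_k\sum_j\frac{|x_j'-x_j|}{h_j+\underline h}\le2A+F(p').
$$
Adding (5) for $p'$ itself, we obtain
$$
\Gamma(p')\le3A+2F(p').\tag{8}
$$
This holds for every element of $\mathcal D$, and in particular for $p^+$.

*Stochastic error.* The function $U_j$ is a candidate in step 2. Therefore $|\hat U_j(t)-U_j(t)|\le2E_j\sqrt{|t|/\tau_j}$ at the knots. By concavity of the square root, the same bound holds between the knots. Furthermore,
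$$
2E_j\sqrt{\frac{8|t|}{h_j+\underline h}}\le\frac{256E_j^2}{\lambda_k}+\frac{\lambda_k|t|}{32(h_j+\underline h)}.
$$
Consequently, on $\mathcal D$,
$$
|\hat{\mathcal U}-\mathcal U|\le\frac{256}{\lambda_k}\sum_jE_j^2+\frac\Gamma{32}.\tag{9}
$$

*Conclusion.* Since $\hat{\mathcal U}$ is convex, the optimality of $p^+$ in the direction of $p''$ gives
$$
\hat{\mathcal U}(p^+)+2\lambda_{k-1}\sum_j\frac{h_j'/2-h_j^+}{h_j^++\underline h}\le\hat{\mathcal U}(p'').
$$
Combining this with $F\le\mathcal U$ and (7)–(9), we find
$$
F(p^+)+\lambda_{k-1}\sum_j\frac{h_j'}{h_j^++\underline h}\le\frac{17}{32}F(p')+\frac{41}{64}A+\frac1{16}F(p^+)+Y_k.
$$
The choice $p'=(x^*,0)$ yields $F(p^+)\le A+2Y_k$. Substituting this in the right-hand side, for general $p'$, bounds it by $F(p')+\frac34A+2Y_k$. ∎

**Lemma 6.** *Let $K\ge2$ and $\gamma>0$. Let $g_\circ,g_1,\dots,g_K$ be continuous functions on $\mathbb R$, where $g_1,\dots,g_K$ attain their minima. Suppose that the sets $\mathcal A_k=\{g_k<\min g_k+\gamma\}$ are pairwise disjoint and that*
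$$
\frac1K\sum_{k=1}^K\big(g_k(u)-g_\circ(u)\big)^2\le\frac{\varepsilon^2}8\quad\text{for all }u.
$$
*Under the Gaussian noise of Theorem 3, for every strategy and estimator, some function $f(x)=\sum_jg_{k_j}(x_j)$ satisfies $\mathbb E[f(\tilde x)-f^*]\ge d\gamma/4$.*

*Proof.* Fix $j$ and all the indices other than $k_j$. Let $\mathbf P_k$ and $\mathbf P_\circ$ be the laws of the whole experiment when the $j$th component is $g_k$ and $g_\circ$, respectively. By the chain rule,
$$
\mathrm{KL}(\mathbf P_\circ,\mathbf P_k)=\frac1{2\sigma^2}\,\mathbb E_\circ\sum_{t=1}^T\Big[(g_k-g_\circ)^2(z_{t,j})+(g_k-g_\circ)^2(z'_{t,j})\Big].
$$
The average of these divergences over $k$ is at most $1/8$. The inequalities of Pinsker and Jensen then give
$$
\frac1K\sum_k\mathbf P_k(\tilde x_j\in\mathcal A_k)\le\frac1K\sum_k\mathbf P_\circ(\tilde x_j\in\mathcal A_k)+\frac14\le\frac34.
$$
Hence, when $k_1,\dots,k_d$ are independent and uniform, each coordinate contributes at least $\gamma/4$ to the expected error. ∎

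### Proof of Theorem 1

The total weight is at most $\pi_0(3+4(\ell+1))\le1/4$. The number of comparisons is at most $1+m+2(\ell+1)K$, and $K\le2\kappa^{1/3}$. We take $C_0$ large enough that (4) holds and
$$
m\ge\frac T{16d},\qquad(3/2)^m\ge64\kappa^2,\qquad\frac{K((\ell+1)K+d)}{\pi_0T}\le1.\tag{10}
$$

The definition of $w$ gives
$$
\frac\varepsilon{\alpha w^2}=\min\big\{\rho\bar\psi^{-2/\beta},\ \kappa/\bar\psi\big\}=\begin{cases}\psi&\text{if }\rho\le1,\\ \psi^5&\text{if }\rho>1.\end{cases}\tag{11}
$$
Indeed, in the first case $\psi=\rho$ and $\bar\psi=1$. In the second case $\bar\psi=\psi$, and we have $\rho\ge\psi^{5+2/\beta}$ and $\kappa\ge\psi^6$, with equality in at least one of the two. Since $K\ge\bar\psi^2$, in both cases
$$
\frac{\varepsilon^2}{\alpha W^2}\le\varepsilon\psi.\tag{12}
$$

Fix $j$ and put $g=f_j-\min f_j$. This function is $\alpha$-PL, as one sees by setting the other coordinates to minimizers of their components. We drop the index $j$ from $x_j^0$ and $\hat x_j$, let $x^*$ minimize $g$, and write $\mu_i=\min_{I_i}g$. It suffices to prove that
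$$
\mathbb Eg(\hat x)\le(2/3)^mg(x^0)+C\varepsilon\psi,\tag{13}
$$
because $(2/3)^m\le e^{-T/(40d)}$ and we can sum over $j$.

*Step 1: the interval $I_0$ contains a good point.* Let $D=g(x^0+W)-g(x^0-W)$, and let $e=\hat D-D$ be the error of the bracketing comparison. Suppose that $\mu_m>0$. Then $x^*\notin I_m$, and by symmetry we may assume $x^*>x^0+R$. Since $g(x^0+R)>0$, the two inequalities of Lemma 2(ii) give
$$
\sqrt{\mu_m}\le\sqrt{g(x^0+R)}\le\sqrt{g(x^0+W)}-\sqrt{\frac\alpha2}\,(R-W)\le\frac{|D|-|\hat D|}{2W\sqrt{2\alpha}}.
$$
Thus $\mu_m\le e^2/(8\alpha W^2)$ in all cases.

Next, let $e_i$ be the error of the comparison made on $I_i$. Suppose that the left third is deleted and that $\mu_{i-1}>\mu_i$. Then $x^*<u<v$ by Lemma 2(i). The estimate of $g(v)-g(u)$ was nonpositive, so
$$
\sqrt{2\alpha g(u)}\,\frac{|I_i|}3\le g(v)-g(u)\le|e_i|.
$$
The point $u$ belongs to $I_{i-1}$. The deletion of the right third is symmetric, and therefore
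$$
\mu_{i-1}\le\max\Big\{\mu_i,\ \frac{9e_i^2}{2\alpha|I_i|^2}\Big\}.
$$
We have $|I_i|\ge(3/2)^iW$, and $\mathbb Ee_i^2\le C(3/2)^i\varepsilon^2$ by Lemma 1(i). Using (12),
$$
\mathbb E\mu_0\le\frac{C\varepsilon^2}{\alpha W^2}\Big(1+\sum_{i\ge1}(2/3)^i\Big)\le C\varepsilon\psi.\tag{14}
$$

*Step 2: the event $|I_0|>W$.* On this event, $|I_0|=2R(2/3)^m$ and $2R>(3/2)^mW\ge(4+2\kappa)W$. Smoothness gives $|D|\le2W|g'(x^0)|+\bar LW^2$, and hence
$$
R\le\Big(1+\frac\kappa2\Big)W+\frac{|g'(x^0)|}\alpha+\frac{|e|}{2\alpha W}.
$$
The first term on the right is at most $R/2$. By Lemma 2(iii), it follows that
$$
R^2\le\frac{16\bar Lg(x^0)}{\alpha^2}+\frac{2e^2}{\alpha^2W^2}.
$$
Since $\hat x\in I_0$, Lemma 2(iii) and (10) give
$$
g(\hat x)\le2\mu_0+4(4/9)^m\bar LR^2\le2\mu_0+(2/3)^mg(x^0)+\frac{e^2}{\alpha W^2}.
$$
By (12) and (14), this event contributes at most $(2/3)^mg(x^0)+C\varepsilon\psi$ to $\mathbb Eg(\hat x)$.

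*Step 3: the event $|I_0|=W$.* For a cell $J$, let $P_J$ be the polynomial interpolating $g-g(x^0)$ at its nodes. Put $E_{k,J}=\max_J|\hat P_{k,J}-P_J|$. By Lemma 1(ii), Lemma 3(i) and (10),
$$
\mathbb EE_{k,J}^2\le C\varepsilon^2K(2/3)^k\tag{15}
$$
for every active cell $J$ determined before stage $k$. This expectation is over the whole probability space. On the event under consideration the cells have length $w$, so Lemma 3(ii) applies with $\omega(w)=\varepsilon\bar\psi$.

Suppose first that $\rho>1$. Let $\nu_J=\min_JP_J$, and let $J_k$ minimize $\nu_J$ over the set $\mathcal J_k$ of cells active at stage $k$. If $J_k$ is discarded, every retained cell $J$ satisfies $\nu_J\le\nu_{J_k}+E_{k,J_k}+E_{k,J}$. Averaging over the retained half gives
$$
\nu_{J_{k+1}}-\nu_{J_k}\le E_{k,J_k}+\frac2{|\mathcal J_k|}\sum_{J\in\mathcal J_k}E_{k,J}.
$$
This also holds if $J_k$ is retained. At the last stage $k=\log_2K$, we have $P_{J_k}(\hat x)\le\nu_{J_k}+2E_{k,J_k}$. Adding these inequalities and using Lemma 3(ii), we obtain
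$$
g(\hat x)\le\mu_0+C\varepsilon\psi+2\sum_k\Big(E_{k,J_k}+\frac1{|\mathcal J_k|}\sum_{J\in\mathcal J_k}E_{k,J}\Big).
$$
By (15), the last term has expectation at most $C\varepsilon\sqrt K\le C\varepsilon\psi$.

Suppose now that $\rho\le1$. Then $K=1$, and $\hat x$ minimizes $\hat P=\hat P_{0,I_0}$ over $I_0$. If $g(\hat x)>\mu_0$, then $g$ takes a smaller value at another point of $I_0$, say to the right of $\hat x$. Lemma 2(i) and the optimality of $\hat x$ give $g'(\hat x)\le0\le\hat P'(\hat x)$, so that $|g'(\hat x)|\le|\hat P'(\hat x)-g'(\hat x)|$. By the PL condition and Lemma 3(ii), in all cases
$$
g(\hat x)\le\mu_0+\frac1{2\alpha}\max_{I_0}|\hat P'-g'|^2\le\mu_0+C\,\frac{\varepsilon^2+E_{0,I_0}^2}{\alpha w^2}.
$$
By (11) and (15), the last term has expectation at most $C\varepsilon\psi$.

In both cases, (14) shows that the event $|I_0|=W$ contributes at most $C\varepsilon\psi$. This proves (13). ∎

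### Proof of Theorem 2

Each version makes at most $2m(m+\ell+4)\le T/(4d)$ comparisons. Their total weight is at most $\frac{49}{15}(7+2\ell)\pi_0\le1/4$, so (4) holds. The definition of $m$ gives $m+1\ge c\sqrt{T/d}$, and hence $(3/4)^m\le Ce^{-c\sqrt{T/d}}$.

(i) The initial pair satisfies $F(x,h)\le dV$, so it is $(dV+d\lambda_m,\lambda_m)$-balanced. By (6), $\mathbb EY_k\le2^{-m}dV+Cd\lambda_k$. Applying Lemma 5 for $k=m,\dots,1$, we obtain
$$
\begin{aligned}
\mathbb E[f(\hat x)-f(x^*)]&\le(3/4)^m(dV+d\lambda_m)+2\sum_{k=1}^m(3/4)^{k-1}\mathbb EY_k\\
&\le Cd\big((3/4)^mV+\varepsilon\big),
\end{aligned}\tag{16}
$$
because $\frac34\cdot\frac87<1$.

(ii) If $\rho>1$, the claim is (16). If $\rho\le1$ and $w_0<\underline h$, then
$$
\varepsilon=\rho\alpha w_0^2\le4^{-m}\alpha\Lambda^2\le4^{-m}V,
$$
where the last inequality follows from strong convexity. So (16) suffices in this case too.

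It remains to analyze the smooth variant. Consider iteration $k$, which moves from $x$ to $x^+$. Include the errors of the additional comparisons in the maximum defining $E_j$; the bound (6) remains valid. Let $\bar U_j$ equal $g_j$ on $[-w_0,w_0]$, and equal the exact piecewise linear interpolant outside this interval. Lemma 4 and convexity give
$$
g_j(t)\le\bar U_j(t)\le\tfrac12g_j(2t).
$$
We also have, for $|t|\le\Lambda$,
$$
|\hat U_j(t)-\bar U_j(t)|\le\eta_j|t|,\qquad\eta_j=\frac{C(\varepsilon+E_j)}{w_0}.
$$
For $|t|\le w_0$, this follows by integrating from $0$ the derivative bound of Lemma 3(ii), since $Lw_0^\beta=\varepsilon$. For larger $|t|$, it holds at the knots and extends between them by linearity. The knots cover $[-\Lambda,\Lambda]$ because $w_0\ge\underline h$.

Put $\delta=f(x)-f(x^*)$ and $\delta^+=f(x^+)-f(x^*)$. We compare $x^+$ with the feasible point $(x+x^*)/2$ in step 3. We then use the inequality $\frac\alpha2\|x'-x^*\|^2\le f(x')-f(x^*)$, valid for $x'\in\Theta$. This gives
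$$
\begin{aligned}
\delta^+&\le\frac\delta2+\|\eta\|\Big(\|x^+-x\|+\frac12\|x^*-x\|\Big)\\
&\le\frac\delta2+\|\eta\|\sqrt{\frac2\alpha}\Big(\sqrt{\delta^+}+\frac32\sqrt\delta\Big)\le\frac35\delta+\frac15\delta^++\frac{C\|\eta\|^2}\alpha.
\end{aligned}
$$
Hence $\delta^+\le\frac34\delta+C\|\eta\|^2/\alpha$. By (6), $\mathbb E\|\eta\|^2/\alpha\le Cd(8/7)^{2k}\varepsilon\rho$. The initial error is at most $dV$, and $\frac34(\frac87)^2<1$. Iterating therefore yields
$$
\mathbb E[f(\hat x)-f(x^*)]\le(3/4)^mdV+Cd\varepsilon\rho.\qquad∎
$$

### Proof of Theorem 3

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $c_0\in(0,1/1608]$ be a sufficiently small constant depending only on $\beta$. In this proof, $x$ denotes a real variable.

Both constructions use the following fact. Let $\phi(x)=\Delta\Phi((x-\theta)/v)$, where $\Delta,v>0$ and the derivatives of $\Phi$ of orders $1,\dots,\ell+1$ are bounded by $C$. Then
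$$
|\phi''|\le C\Delta v^{-2},\qquad\phi\in\mathcal F_\beta(C\Delta v^{-\beta}).\tag{17}
$$
The second claim follows from Taylor's formula, because
$$
|\phi^{(\ell)}(x)-\phi^{(\ell)}(x')|\le C\Delta v^{-\ell}\min\{1,|x-x'|/v\}\le C\Delta v^{-\beta}|x-x'|^{\beta-\ell}.
$$
Adding $ax^2/2$ to a function leaves its Hölder constant unchanged if $\beta>2$, and increases it by at most $a/2$ if $\beta=2$.

*Proof of (ii).* Let $v=\max\{w_0,\sqrt{\varepsilon/\alpha}\}$, so that $\varepsilon/(\alpha v^2)=\min\{\rho,1\}$. Define
$$
g_\circ(x)=\frac{3\alpha}4x^2,\qquad g_\pm(x)=g_\circ(x)\pm c_0\varepsilon\,\frac xv\,\chi\Big(\frac xv\Big).
$$
By (17), for small $c_0$ we have $\alpha\le g_\pm''\le2\alpha$ and $g_\pm\in\mathcal F_\beta(L)$. The minimizers are $\mp x_*$, where $x_*=2c_0\varepsilon/(3\alpha v)\le v/2$. Both minimum values equal $-\gamma$, where
$$
\gamma=\frac{c_0^2}3\,\varepsilon\min\{\rho,1\}.
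$$
The sets $\{g_\pm<0\}$ lie in opposite open half-lines, and $|g_\pm-g_\circ|\le c_0\varepsilon$. Lemma 6 therefore gives the lower bound $d\gamma/4$. The minimizers of the resulting additive functions belong to $\Theta$, since $dx_*^2\le d\varepsilon\min\{\rho,1\}/\alpha$.

*Proof of (i).* The additive functions just constructed are $\alpha$-PL and satisfy $f(0)-f^*=d\gamma\le B$. If $\psi\le4/\sqrt{c_0}$, then $\psi\le C\min\{\rho,1\}$, and these functions prove the claim.

Assume from now on that $\psi>4/\sqrt{c_0}$. Then $\rho>1$. Take $w$ and $K$ as in Algorithm 1, so that $\psi^2\le K\le2\psi^2$ and, by (11), $\alpha w^2=\varepsilon\psi^{-5}$. Put
$$
\Delta=c_0\varepsilon\psi=c_0\omega(w),\qquad s=2\sqrt{\alpha\Delta}.
$$
The parameter $\Delta$ sets the depth of the well, and $s$ sets the slope of the valley. The position $\theta$ of the well ranges over the $K$ points $0,2w,\dots,2(K-1)w$. From $sw=2\sqrt{c_0}\,\varepsilon\psi^{-2}$ and $\psi>4/\sqrt{c_0}$, we get
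$$
\alpha\theta\le\frac s2,\qquad3sw\le\Delta,\qquad sKw\le4\sqrt{c_0}\,\varepsilon.\tag{18}
$$
Writing $u=(x-\theta)/w$, define $g_\theta$ by $g_\theta(\theta)=0$ and
$$
g_\theta'(x)=\alpha x+\frac\Delta w\Big[u\chi(u)-\frac{\alpha\theta w}\Delta\chi(u)+\frac{sw}\Delta\big(1-\chi(u)\big)\operatorname{sgn}u\Big].
$$

*Smoothness.* By (18), the coefficients in the bracket lie in $[0,1]$. The bracket is therefore a $C^\infty$ function of $u$, bounded by $C$ together with its first $\ell$ derivatives. We apply (17) to $g_\theta(x)-\alpha x^2/2$, with $v=w$. Since $\Delta=c_0\min(Lw^\beta,\bar Lw^2)$, for small $c_0$ the function $g_\theta$ is $\bar L$-smooth and belongs to $\mathcal F_\beta(L)$.

*The PL condition.* Put $r=|x-\theta|$ and $\tilde s=s+\alpha\theta\operatorname{sgn}u$, so that $s/2\le\tilde s\le3s/2$. Rearranging the definition and integrating, we obtain
$$
g_\theta'(x)=\Big[\alpha r+\chi(u)\frac{\Delta|u|}w+\big(1-\chi(u)\big)\tilde s\Big]\operatorname{sgn}u,
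$$
$$
g_\theta(x)=\frac\alpha2r^2+\Delta\int_0^{|u|}t\chi(t)\,dt+\tilde s\Big(r-w\int_0^{|u|}\chi(t)\,dt\Big).\tag{19}
$$
In particular, $\min g_\theta=g_\theta(\theta)=0$. For $|u|\le1/2$, we have $g_\theta(x)=\frac12(\alpha+\Delta/w^2)r^2$, and the PL inequality holds. For $|u|\ge1/2$, (18) gives $\Delta|u|/w\ge\tilde s$, so that $|g_\theta'(x)|\ge\alpha r+\tilde s$. Since $\alpha\Delta=s^2/4\le\tilde s^2$,
$$
2\alpha g_\theta(x)\le\alpha^2r^2+\alpha\Delta+2\alpha\tilde sr\le(\alpha r+\tilde s)^2\le g_\theta'(x)^2.
$$
Thus $g_\theta$ is $\alpha$-PL, and so is every additive function with such components.

*Separation.* By (19), $g_\theta(x)\ge\Delta/8$ when $|x-\theta|\ge w/2$. The sets $\{g_\theta<\Delta/8\}$ are therefore pairwise disjoint.

*Closeness.* Define
$$
g_\circ(x)=\frac\alpha2x^2+s|x|+\Delta\int_0^1t\chi(t)\,dt.
$$
We have the identity $\frac\alpha2r^2+\tilde sr=\frac\alpha2x^2-\frac\alpha2\theta^2+s|x-\theta|$. Together with (18) and (19), it gives
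$$
\begin{aligned}
|g_\theta(x)-g_\circ(x)|&\le\frac{\alpha\theta^2}2+s\theta+\frac32sw+\frac\Delta2\mathbf 1\{|x-\theta|<w\}\\
&\le10\sqrt{c_0}\,\varepsilon+\frac\Delta2\mathbf 1\{|x-\theta|<w\},
\end{aligned}
$$
where we bounded the sum of the first three terms by $\frac52sKw$. For each $x$, the indicator is nonzero for at most one $\theta$. Hence
$$
\frac1K\sum_\theta\big(g_\theta(x)-g_\circ(x)\big)^2\le200c_0\varepsilon^2+\frac{\Delta^2}{2K}\le201c_0\varepsilon^2\le\frac{\varepsilon^2}8.
$$

Finally, $g_\theta(0)\le\Delta+10\sqrt{c_0}\,\varepsilon\le\varepsilon\psi$. All the functions $\sum_jg_{\theta_j}(x_j)$ therefore belong to $\mathcal P(B)$. Lemma 6 with $\gamma=\Delta/8$ gives the lower bound $d\Delta/32=c_0d\varepsilon\psi/32$. ∎

## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.

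[ACPT24] A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *J. Mach. Learn. Res.* 25, 2024.

[APT20] A. Akhavan, M. Pontil, A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

[AT25] A. Akhavan, A. B. Tsybakov. Gradient-free stochastic optimization for additive models. arXiv:2503.02131, 2025.

[CRTA26] A. Carpentier, C. Rouyer, A. Tsybakov, A. Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.

[EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7, 2006.

[FHLM24] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

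[Gr92] O. N. Granichin. Procedure of stochastic approximation with disturbances at the input. *Autom. Remote Control* 53, 1992.

[Ho44] H. Hotelling. Some improvements in weighing and other experimental techniques. *Ann. Math. Statist.* 15, 1944.

[HS90] D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.

[KKS13] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[LDT26] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[LWS20] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. arXiv:2012.06076, 2020.

[Me79] R. R. Meyer. Two-segment separable programming. *Management Science* 25, 1979.

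[OW26] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

[PT90] B. T. Polyak, A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26, 1990.

[Sh13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[Sp92] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 1992.

[St85] C. J. Stone. Additive regression and other nonparametric models. *Ann. Statist.* 13, 1985.

[YM11] J. Y. Yu, S. Mannor. Unimodal bandits. *ICML*, 2011.

[YWH24] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. arXiv:2406.19617, 2024.

[ZWZ26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
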